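# A short proof of universality for a family of recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pascal Koiran proved that recurrent neural networks compute all partial recursive functions from $\mathbb N$ to $\{0,1\}$, provided that their output function is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is $C^2$ with non-zero derivative on some interval. We give a short proof in which the memory is never refreshed. For the same output functions, a variant simulates Turing machines with quadratic slowdown, which answers a question of Koiran.

## 1. Introduction

Recurrent networks with the linear-bounded sigmoid can simulate Turing machines, by a theorem of Siegelmann and Sontag [6]. Koiran [3] extended this to a class $\mathcal U$ of output functions that need not be linear anywhere. Each memory operation then makes an error, and these errors must stay under control through an arbitrarily long computation.

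Koiran removes them periodically. He moves each unary stack back and forth between two locations and resets the one that has been emptied. This calls for an intermediate four-stack automaton, push and pop maps with tuned second derivatives, and a synchronized four-layer network. Kilian and Siegelmann [2] treat the standard sigmoid and related functions, through a chain of several intermediate machine models.

Here the errors are left in place, because *their sum over the whole computation is small*. Near a suitable point, the relative error of an operation is at most proportional to the size of the operand. We therefore shrink every memory register at every step, and keep the information in the ratios of the registers. To read a ratio, we magnify copies of two registers and then discard the copies. The error analysis is one geometric series, and the network has a single layer. There is no refreshing, tuning or synchronization.

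Several ingredients are borrowed. The representation of a counter as a difference of two increasing integers is that of the adder machines of [2]. Lemma 1 is a variant of Koiran's estimate for a series of pushes followed by a series of pops. Units are switched off by a large negative input as in [3, 6], and the use of one unit per transition follows Minsky [4]. That a smooth unit is nearly linear on small signals is folklore. The only results used without proof are Taylor's formula and the classical universality of counter and stack machines.

Section 2 states the results, and Sections 3 and 4 contain the entire proof of Koiran's theorem. Section 5 is a supplement on running time.

## 2. Universal networks

The model and conventions are those of [3]. A *$\phi$-network* has finitely many units, whose states evolve by

$$x_i(t+1)=\phi\Big(\sum_j w_{ij}x_j(t)+a_iE(t)-\theta_i\Big),$$

with *weights* $w_{ij},a_i$, *thresholds* $\theta_i$, and an input line $E(t)\in\{0,1\}$.

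**Definition 1.** The class $\mathcal U$ consists of the functions $\phi:\mathbb R\to\mathbb R$ such that

- $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$;
- on some non-empty open interval $I$, $\phi$ is $C^2$ and $\phi'$ does not vanish.

At time $0$ one designated unit is in state $1$ and the others are in state $0$. On input $n\in\mathbb N$ we have $E(t)=1$ for $t<4n$ and $E(t)=0$ afterwards. There is a validation unit $x_0$, and $x_0(4t)=1$ may hold for at most one $t$. The output is then $x_1(4t)$, which must be $0$ or $1$. Without such a $t$ there is no output.

**Theorem 1** (Koiran). *Let $\phi\in\mathcal U$. Every partial recursive function $f:\mathbb N\to\{0,1\}$ is computed by a $\phi$-network. Given any rational $b\in I$, one can take the thresholds to be rational, and each weight to be rational or a rational multiple of $1/\phi'(b)$.*

Koiran [3, Section 5] asked whether these networks can simulate Turing machines with polynomial slowdown. The same method shows that they can. We know of no earlier answer.

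**Theorem 2.** *Let $\phi\in\mathcal U$. Suppose that a deterministic Turing machine computes the partial function $f:\mathbb N\to\{0,1\}$ from unary input, and takes at most $T(n)$ steps when $f(n)$ is defined, where $T(n)>n$. Then the network of Theorem 1 can be chosen to output $f(n)$ within time $O(T(n)^2)$.*

## 3. The registers

Fix a rational $b\in I$ and put $\eta=10^{-4}$. We rescale $\phi$ around $b$ by setting

$$g(u)=\frac{\phi(b+\delta u)-\phi(b)}{\delta\,\phi'(b)} .$$

If $|\phi''|\le C$ near $b$ and $\delta>0$ is small, Taylor's formula gives $|g(u)-u|\le C\delta u^2/(2|\phi'(b)|)$ on $[-2,2]$. We can thus fix a rational $\delta>0$ such that

$$|g(u)-u|\le\eta u^2\qquad\text{for } |u|\le 2. \tag{1}$$

Our registers will hold numbers close to powers of $1/2$, and each multiplication will be followed by an application of $g$. This is harmless if no power is visited more than twice.

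**Lemma 1.** *Let $\lambda_0,\dots,\lambda_m$ be non-negative integers among which no value occurs more than twice. Let $u_{j+1}=g(2^{\lambda_j-\lambda_{j+1}}u_j)$ and $\rho_j=2^{\lambda_j}u_j$. If $|\rho_0|\le 3/2$, then $|\rho_m-\rho_0|\le16\eta$.*

**Proof.** By induction on $m$ we may assume that $|\rho_j|\le2$ for $j<m$. With $h_j=2^{-\lambda_{j+1}}$, inequality (1) gives

$$|\rho_{j+1}-\rho_j|=\frac{|g(h_j\rho_j)-h_j\rho_j|}{h_j}\le4\eta h_j ,$$

and $\sum_j h_j\le2(1+\frac12+\frac14+\cdots)=4$. □

## 4. Control and network structure

We describe the network by a *program*. This is a finite set of instructions acting on a vector $r\in\mathbb R^d$ of registers, together with a first instruction and a rational initial vector. An instruction $q$ consists of a rational matrix $A_q$, a rational affine form $L_q$, and two successors $q^+,q^-$. It takes one time step, and its effect is:

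> replace $r$ by $g(A_qr)$; go to $q^+$ if $L_q(r,E)>0$, and to $q^-$ otherwise.

Here $g$ acts on each coordinate, and $L_q$ is evaluated *before* the replacement. Unconditional jumps have $L_q=1$. A run is *safe* if at every step $r\in[-2,2]^d$ and the current instruction $q$ satisfies $|L_q(r,E)|\ge1$.

Some instructions carry a label, $0$ or $1$. The program *computes* $f$ if for every input $n$ its run is safe and

- if $f(n)$ is undefined, no labelled instruction is executed;
- otherwise labelled instructions are executed exactly four times, consecutively, and with label $f(n)$.

### 4.1. Control

**Lemma 2.** *Every partial recursive $f:\mathbb N\to\{0,1\}$ is computed by a program.*

**Proof.** A counter machine has a finite control and finitely many counters $c_1,\dots,c_k\in\mathbb N$. It can increment a counter, decrement a non-zero counter, and branch on whether a counter is zero. It starts with its input in $c_1$ and zero in the other counters. Such machines compute all partial recursive functions [4, 5]. Let $M$ be one that computes $m\mapsto f(\lfloor m/4\rfloor)$ and gives its answer by halting in one of two states.

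The program has *memory registers* $r_0,\dots,r_k$, initially $1$, and two *probes* $y,z$, initially $0$. We write $u\leftarrow v$ to mean that $u$ receives $g(v)$. Every instruction performs $r_j\leftarrow r_j/4$ for all $j$ and sets the probes to $0$, except where the following table gives another assignment.

| Instruction | Assignments | Next instruction |
|---|---|---|
| Read (first instruction) | $r_1\leftarrow r_1/8$ | Read if $2E-1>0$, otherwise start $M$ |
| Increment $c_i$ | $r_i\leftarrow r_i/8$ | as in $M$ |
| Decrement $c_i$ | $r_i\leftarrow r_i/2$ | as in $M$ |
| Test $c_i$: Copy | $y\leftarrow r_0/2,\ z\leftarrow r_i/2$ | Magnify |
| Test $c_i$: Magnify | $y\leftarrow2y,\ z\leftarrow2z$ | Decide if $20y-7>0$, otherwise Magnify |
| Test $c_i$: Decide | | zero branch of $M$ if $10z-7>0$, otherwise non-zero branch |

Each test of $M$ gets its own three instructions. The halting state with answer $v$ becomes a chain of four instructions labelled $v$, followed by an unlabelled instruction that jumps to itself.

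We attach an integer *level* $\lambda$ to the contents of the registers. The initial contents of the $r_j$ have level $0$, and an assignment $u\leftarrow2^{-p}v$ gives $u$ the level $\lambda(v)+p$. Probes that have been set to $0$ are never used and need no level.

Follow any content through the assignments that produced it, starting at time $0$. Its level increases strictly while it is in memory and when it is copied, and decreases strictly afterwards. So no level occurs more than twice. As long as no negative level has appeared, Lemma 1 therefore gives

$$|2^{\lambda(u)}u-1|\le16\eta. \tag{2}$$

In particular $|u|\le2$. Moreover, $20y-7$ is at least $1$ if $\lambda(y)=1$, and at most $-1$ if $\lambda(y)\ge2$. Likewise, $10z-7$ is at least $1$ if $\lambda(z)=0$, and at most $-1$ if $\lambda(z)\ge1$.

The counters are represented by

$$c_i=\lambda(r_i)-\lambda(r_0).$$

The default assignments leave these differences unchanged. Read is executed $4n+1$ times, so $M$ starts with $c_1=4n+1$ and the other counters zero. Increment and Decrement change $c_i$ by $+1$ and $-1$.

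In a test, Copy yields $\lambda(y)\ge1$ and $\lambda(z)=\lambda(y)+c_i$. Each Magnify lowers both levels by $1$, and the last one is the one that begins with $\lambda(y)=1$. Hence no level becomes negative, and Decide is reached with $\lambda(z)=c_i$ and takes the correct branch. The run is therefore safe and follows $M$ on input $4n+1$. □

### 4.2. Network structure

**Lemma 3.** *If a program computes $f$, so does a $\phi$-network with weights and thresholds as in Theorem 1. Its output appears at most four steps after the first labelled instruction.*

**Proof.** Let $q(t)$ and $r(t)$ be the instruction and the register vector at time $t$. The network has the designated unit $\iota$, a unit $\omega$, and for each instruction $q$ a vector $U_q$ of $d$ units and two units $V_q^+,V_q^-$. We use the following abbreviations for linear combinations of their states, where scalars are added to vectors coordinatewise:

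$$S_p=\mathbf 1_{p=q(0)}\,\iota+\sum_{q:\,q^+=p}V_q^++\sum_{q:\,q^-=p}V_q^-,\qquad R=\iota\,r(0)+\frac{\big(\sum_qU_q\big)-\omega}{\delta\,\phi'(b)} .$$

Choose an integer $K$ that bounds $|L_q(r,E)|$ and every coordinate of $b+\delta A_qr$, for all $q$, all $r\in[-2,2]^d$ and $E\in\{0,1\}$. The dynamics is

$$\begin{aligned}
\iota(t+1)&=\phi(0)=0,\qquad \omega(t+1)=\phi(b),\\
U_q(t+1)&=\phi\big(b+\delta A_qR(t)-K(1-S_q(t))\big),\\
V_q^\pm(t+1)&=\phi\big(\pm L_q(R(t),E(t))-K(1-S_q(t))\big).
\end{aligned}$$

The weights and thresholds have the required form.

We claim that $R(t)=r(t)$, and that $S_q(t)$ is $1$ for $q=q(t)$ and $0$ for all other $q$. This holds at $t=0$. Suppose that it holds at time $t$. For $q\ne q(t)$, the choice of $K$ makes $U_q(t+1)$ and $V_q^\pm(t+1)$ vanish. For $q=q(t)$ we get $U_q(t+1)=\phi(b+\delta A_qr(t))$, so that $R(t+1)=g(A_qr(t))=r(t+1)$. Since $|L_q|\ge1$, the pair $(V_q^+,V_q^-)$ becomes $(1,0)$ or $(0,1)$ according to the sign of $L_q$. This proves the claim at time $t+1$.

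Finally, add the two units

$$x_0(t+1)=\phi\Big(\sum_{q\text{ labelled}}S_q(t)\Big),\qquad x_1(t+1)=\phi\Big(\sum_{q\text{ labelled }1}S_q(t)\Big).$$

If $f(n)$ is undefined, $x_0$ stays at $0$. Otherwise $x_0=1$ at exactly four consecutive times, and $x_1=f(n)$ at those times. Exactly one of them is a multiple of $4$. □

Lemmas 2 and 3 prove Theorem 1.

## 5. Binary stacks

Two changes make the simulation fast. The ratios now hold binary stacks, and the memory shrinks only once per simulated instruction.

**Proof of Theorem 2.** We use a machine with finitely many stacks $s_i\in\{0,1\}^*$, initially empty. It can push a symbol, pop a symbol known to be on top, test whether a stack is non-empty, and test whether a stack has a $1$ on top. Its first instruction pushes a $1$ and repeats if $E=1$. From the resulting word $1^{4n+1}$ it recovers $n$, and it then runs the Turing machine with two stacks per tape, at constant cost per step [1]. If $f(n)$ is defined, it reaches four labelled instructions after $O(T(n))$ instructions, and then an idle loop. These last instructions leave the stacks alone.

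As in [6], encode the empty stack by $0$, and the stack $as$ with top symbol $a$ by $[as]=(2a+1+[s])/4$. The code lies in $[\frac14,\frac12)$ if $a=0$, and in $[\frac34,1)$ if $a=1$. When an instruction turns $s_i$ into $s_i'$ (possibly $s_i'=s_i$), we have

$$[s_i']=\alpha_i[s_i]+\beta_i,\qquad \alpha_i=4^{|s_i|-|s_i'|}, \tag{3}$$

with rationals $\alpha_i,\beta_i$ that depend only on the instruction.

The program starts with $r_0=1$ and all other registers $0$. Its $m$th *round* ($m\ge1$) simulates the $m$th instruction executed. The first step of the round is

$$r_0\leftarrow r_0/8,\qquad r_i\leftarrow(\alpha_ir_i+\beta_ir_0)/8\quad(i\ge1).$$

This is the whole round unless the instruction tests a stack. In that case Copy, Magnify and Decide follow, now with the default assignment $r_j\leftarrow r_j$. Decide uses the form $16z-2$ for "non-empty" and $16z-10$ for "$1$ on top".

After each step of round $m$, put

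$$\rho=8^mr_0,\qquad D_i=4^{|s_i|}\,8^m\,(r_i-[s_i]r_0),$$

so that $8^mr_i=[s_i]\rho+4^{-|s_i|}D_i$. Initially, with $m=0$, we have $\rho=1$ and $D_i=0$. We show that at all times

$$|\rho-1|\le80\eta,\qquad |D_i|\le80\eta. \tag{4}$$

*(a) If (4) holds after the first step of round $m$, the round takes at most $3m+4$ steps, branches correctly with $|L_q|\ge1$, and keeps the probes in $[-2,2]$.* Only stack tests need an argument. When Copy begins, $8^mr_0$ is within $80\eta$ of $1$, and $8^mr_i$ is within $160\eta$ of $[s_i]$. Apply Lemma 1 to the initial segments of the sequence of levels $3m,\,3m+1,\,3m,\,3m-1,\dots,0$. Both probes stay in $[-2,2]$, and $2^{\lambda(y)}y$ stays within $96\eta$ of $1$. So Magnify is executed exactly $3m+1$ times, always with $|20y-7|\ge1$. At Decide, $|z-[s_i]|\le176\eta<1/16$. Since $16[s_i]$ is at distance at least $2$ from both $2$ and $10$, the test is correct and $|L_q|\ge1$.

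*(b) If (4) holds before a step of round $m$, that step changes $\rho$ and $D_i$ by at most $8\eta\,2^{-m}$.* By (3), they would not change at all if $g$ were the identity. The arguments of $g$ in the memory assignments are thus $8^{-m}\rho$ and $8^{-m}([s_i]\rho+4^{-|s_i|}D_i)$, with the old $\rho,D_i$ and the new $s_i$. These have absolute value at most $2\cdot8^{-m}$, so by (1) each error is at most $4\eta\,8^{-2m}$. As $|s_i|\le m$, the change in $\rho$ or $D_i$ is at most $4^m\,8^m\cdot2\cdot4\eta\,8^{-2m}=8\eta\,2^{-m}$.

Since $\sum_{m\ge1}(3m+4)\,8\eta\,2^{-m}=80\eta$, statements (a) and (b) give (4) by induction on time. The run is therefore safe and correct. Its first $N$ rounds take $O(N^2)$ steps, and Lemma 3 completes the proof. □

## 6. Final remarks

Smoothness was used only to obtain (1), which is a Taylor estimate at a single point. Exact saturation, on the other hand, is needed in Lemma 3, so our argument does not cover the standard sigmoid studied in [2].

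We leave open whether the slowdown can be made linear for every $\phi\in\mathcal U$, as it can for the linear-bounded sigmoid [6].
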